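# Depth Threshold for the Empirical Wasserstein Distance with Spectrally Normalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz functions in the dual form of the 1-Wasserstein distance are often replaced by ReLU networks whose weight matrices have spectral norm at most one. We determine the depth at which this replacement preserves the empirical Wasserstein distance. Take $n$ observations from a bounded density on $[0,1]^d$, $d\ge3$, and networks of depth $L$ and unlimited width. The ratio of the network distance to the Wasserstein distance tends to one if and only if $L/\log^2n\to\infty$, and to zero if and only if $L/\log^2n\to0$. When $L$ is proportional to $\log n$, we find the exact exponent of the network distance. For MaxMin networks, it first equals the Wasserstein exponent at depth $(\log n)/(\pi d)$. The main tool is the sharp constant for the map $u\mapsto u^+$ in Sobolev spaces of order between $1$ and $3/2$.

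## 1 Introduction

*The Wasserstein distance* $W_1$ is a supremum over 1-Lipschitz functions. In applications, this supremum is often taken over neural networks (Arjovsky et al., 2017). The Lipschitz condition is then enforced by *spectral normalization*, which bounds the operator norm of each weight matrix by one (Miyato et al., 2018).

Imaizumi, Ota and Hamaguchi (2019) use this device for statistical inference. They calibrate a test based on the distance $W_1(\mu_n,\mu)$ between an empirical measure and its population by a multiplier bootstrap over ReLU networks. Their theory constrains the network as a function and allows depth $O(\log^2n)$. Their implementation normalizes each of three layers, and they advise adding width rather than depth.

This raises a question: *how deep must a spectrally normalized network be before the quantity it computes is the empirical Wasserstein distance?* Universal approximation does not answer it. The distance $W_1(\mu_n,\mu)$ tends to zero, and its dual potential oscillates on the shrinking scale $n^{-1/d}$.

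In this study, we answer the question for every $d\ge3$. The answer has a simple explanation. About $\log n$ folds are needed to reach the scale $n^{-1/d}$, and a ReLU network that spends $k$ layers on a fold loses a fraction of order $1/k$ of its slope. We prove that no choice of weights or widths avoids this loss, and that nothing else needs to be lost.

Our contributions are the following.

(i) The critical depth for ReLU networks is $\log^2n$, with necessary and sufficient conditions on both sides (Theorem 2).

(ii) At logarithmic depth, the rate of the network distance has an explicit exponent, for both ReLU and MaxMin networks (Theorem 3).

(iii) The best constant in $\|u^+\|_s\le C\|u\|_s$, for the Sobolev seminorm of order $1<s<3/2$, is $1/|\cos\pi s|$ in every dimension (Theorem 1).

### 1.1 Notation

We write $t^\pm=\max(\pm t,0)$, $\zeta(f)=\int f\,d\zeta$, and $|\cdot|$ for the Euclidean norm or the volume of a set. For a scalar- or vector-valued $u$ on $\mathbb R^d$, let
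$$\hat u(\omega)=\int u(x)e^{-i\omega\cdot x}dx,\qquad \|u\|_s^2=(2\pi)^{-d}\int|\omega|^{2s}|\hat u(\omega)|^2d\omega ,$$
with inner product $\langle\cdot,\cdot\rangle_s$. If $u$ equals a constant outside a compact set, that constant is subtracted first. Constants $c,C>0$ do not depend on the sample size or the network. Proofs are in the appendices.

## 2 Preparation

Let $\mathcal X=[0,1]^d$, and let $\mu_n$ be the empirical measure of $n\ge2$ independent observations $X_i\sim\mu$. We put
$$h=n^{-1/d},\qquad \ell=\log(1/h)=(\log n)/d .$$

**Assumption 1.** The dimension satisfies $d\ge3$, and $\mu$ has a density $p\le M$ on $\mathcal X$.

### 2.1 Distances and Networks

**Dual form:** We have $W_1(\nu,\mu)=\sup_f(\nu-\mu)(f)$ over 1-Lipschitz $f$. Under Assumption 1,
$$W_1(\mu_n,\mu)\ge ch\ \text{ for every sample},\qquad \mathbb E\,W_1(\mu_n,\mu)\le Ch \tag{1}$$
(Dudley, 1969).

**Spectrally normalized networks:** A *contraction* is an affine map whose linear part has operator norm at most one. A *network of depth $L$* is a map
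$$A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,$$
where the $A_j$ are contractions between Euclidean spaces of any finite dimensions and $\sigma$ acts coordinatewise. Let $\mathcal N_L$ be the scalar networks with $\sigma(t)=t^+$, and $\mathcal N_L^{\rm abs}$ those with $\sigma(t)=|t|$.

On a compact set, a neuron with a large bias acts as the identity, so these classes increase with $L$. Networks can be composed, run in parallel on separate blocks of coordinates, and rescaled by $F\mapsto rF(\cdot/r)$. If $\sum a_i^2\le1$ and the $F_i$ are networks, then so is $(a_iF_i)_i$.

In rotated coordinates, the MaxMin activation of Anil et al. (2019) is $(y_1,y_2)\mapsto(y_1,|y_2|)$. Hence $\mathcal N_L^{\rm abs}$ is also the MaxMin class on $\mathcal X$.

**Problem formulation:** We compare $W_1=W_1(\mu_n,\mu)$ with
$$D_L=\sup_{f\in\mathcal N_L}(\mu_n-\mu)(f),\qquad D_L^{\rm abs}=\sup_{f\in\mathcal N_L^{\rm abs}}(\mu_n-\mu)(f).$$
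Both lie between $0$ and $W_1$.

### 2.2 Related Work and Difficulty of Growing Depth

**Expressive power:** Spectrally normalized ReLU networks cannot represent $|t|$ exactly (Anil et al., 2019; Neumayer et al., 2023). Goujon (2026) proved that they are nevertheless dense in the 1-Lipschitz maps, without control of depth or width. Murari et al. (2026) prove universality for several architectures. Depth requirements for particular targets are studied in the preprint *Depth Bounds for 1-Lipschitz Neural Networks* (2027). The bounds of Tanielian et al. (2021) and González-Sanz et al. (2026) use $\ell_\infty$ operator norms. Those norms let a network copy a signal at no cost, whereas the spectral norm does not.

**Statistical complexity:** Stanczuk et al. (2021) document that trained critics approximate $W_1$ poorly. Bounds such as that of Bartlett et al. (2017) involve further norms, which can grow with the width. Vardi et al. (2022) show that spectral norms alone give no width-free bound when the input dimension is large. Here the dimension is fixed and the depth grows.

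**Truncation in Sobolev spaces:** Bourdaud and Meyer (1991) and Oswald (1992) proved that $u\mapsto|u|$ is bounded on $H^s$ for $1<s<3/2$. Musina and Nazarov (2017) showed that it strictly increases the seminorm of a function that changes sign. We know of no earlier determination of the best constant. We need its value because it is raised to the power $L$.

**Boundary effects in matching:** Lemma 2 below is a form of the equality between matching constants with and without a boundary. The question appears in Barthe and Bordenave (2013), and equalities of this kind are established by Huesmann and Wachtel (2026). We prove directly the version we need.

## 3 Approximation of the Empirical Distance

### 3.1 Approximation Theory

We proceed in three steps: (i) upper bounds through smoothness, (ii) construction of networks, and (iii) the threshold.

**Step (i). Smoothness through one layer:** A contraction cannot increase a Sobolev seminorm, whatever the width. The activation can increase it by exactly the following factor.

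**Theorem 1 (Sharp truncation inequality).** *Let $d\ge1$, $0<\varepsilon<1/2$ and $s=1+\varepsilon$. Every real $u\in H^s(\mathbb R^d)$ satisfies*
$$\|u^+\|_s\le\frac1{\cos\pi\varepsilon}\|u\|_s,\qquad \big\||u|\big\|_s\le\frac{1+\sin\pi\varepsilon}{\cos\pi\varepsilon}\|u\|_s .$$
*Both constants are optimal. The inequalities also hold when $u$ is a constant plus a compactly supported element of $H^s$.*

Let $\kappa_\varepsilon$ be the constant for the activation in use, with $\kappa_0=1$. For the absolute value, $\log\kappa_\varepsilon\sim\pi\varepsilon$ as $\varepsilon\to0$. For ReLU it is of second order:
$$-\log\cos\pi\varepsilon\le6\varepsilon^2\qquad(0\le\varepsilon\le1/4). \tag{2}$$

The next lemma also covers the multiplier process $\zeta_n^*=n^{-1}\sum_i\xi_i(\delta_{X_i}-\mu_n)$, where the $\xi_i$ are standard normal and independent of each other and of the data.

**Lemma 1.** *Let $L\ge1$.*

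*(a) For any $\mu$ on $\mathcal X$, and for $\zeta=\mu_n-\mu$ or $\zeta=\zeta_n^*$,*
$$\mathbb E\sup_{f\in\mathcal N_L}\zeta(f)\le\begin{cases}Ch\exp\Big(-\dfrac{\ell^2}{d(12L+4\ell)}\Big),&d\ge3,\\[2mm] CL^{1/4}n^{-1/2},&d=2.\end{cases}$$

*(b) Under Assumption 1, for $0<\varepsilon<1/2$, each of $\mathbb ED_L$ and $\mathbb ED_L^{\rm abs}$ is at most $C_\varepsilon L\kappa_\varepsilon^Lh^{1+\varepsilon}$.*

**Step (ii). Approximation by networks:** Potentials of height $O(h)$ capture almost all of the empirical distance.

**Lemma 2.** *Let $B_r$ be the supremum of $(\mu_n-\mu)(f)$ over 1-Lipschitz $f:\mathcal X\to[0,r]$. Under Assumption 1, for every $\eta>0$ there is $K$ such that $\mathbb E[W_1-B_{Kh}]\le\eta h$ for all large $n$.*

Such potentials can be approximated with small *relative* error at logarithmic depth.

**Lemma 3.** *For $\delta>0$ there is $C_{\delta,d}$ with the following property. For every $r\in(0,1]$ and every 1-Lipschitz $f:\mathcal X\to[0,r]$, some $F\in\mathcal N_m^{\rm abs}$ with $m\le\log_2(1/r)+C_{\delta,d}$ satisfies $|F-f|\le\delta r$ on $\mathcal X$.*

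**Step (iii). The threshold:** We now state the main result.

**Theorem 2 (Critical depth).** *Suppose Assumption 1 holds, and let $L_n\ge1$ be any sequence.*

*(a) $D_{L_n}/W_1\to1$ in probability if and only if $L_n/\log^2n\to\infty$.*

*(b) $D_{L_n}/W_1\to0$ in probability if and only if $L_n/\log^2n\to0$.*

In particular, no constant multiple of $\log^2n$ layers recovers the distance, even with unlimited width and exact optimization.

### 3.2 Exact Rate at Logarithmic Depth

The constant of Theorem 1 can be nearly attained in many consecutive layers. It therefore determines the rate of the network distance.

**Theorem 3 (Exact exponent).** *Suppose Assumption 1 holds and $dL_n/\log n\to\tau\in(0,\infty)$. Then*
$$D_{L_n}=n^{-(1+\Lambda(\tau))/d+o_P(1)},\qquad D^{\rm abs}_{L_n}=n^{-(1+\Lambda^{\rm abs}(\tau))/d+o_P(1)},$$
*where*
$$\Lambda(\tau)=\frac1\pi\arctan\frac1{\pi\tau}-\frac\tau2\log\Big(1+\frac1{\pi^2\tau^2}\Big),$$
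$$\Lambda^{\rm abs}(\tau)=\begin{cases}\dfrac1\pi\arccos(\pi\tau)-\tau\operatorname{arcosh}\dfrac1{\pi\tau},&\tau<1/\pi,\\[2mm]0,&\tau\ge1/\pi.\end{cases}$$

Each function equals $\sup_{0\le\varepsilon<1/2}\{\varepsilon-\tau\log\kappa_\varepsilon\}$. For ReLU it is always positive, and $\Lambda(\tau)\sim1/(2\pi^2\tau)$ as $\tau\to\infty$. The value $1/\pi$ arises because a wide MaxMin layer can multiply frequencies by $e^\pi$ with arbitrarily small loss of slope. An ordinary fold multiplies them by two.

**Corollary 1.** *Under Assumption 1, $D^{\rm abs}_{L_n}/W_1\to0$ in probability if $\limsup dL_n/\log n<1/\pi$. The ratio tends to one in probability if $L_n-(\log_2n)/d\to\infty$.*

Thus the critical depth of ReLU networks is, in order, the square of that of MaxMin networks.

## 4 Application to Hypothesis Test

Consider the one-sample test of Imaizumi et al. (2019), with the bootstrap taken over any nonempty class $\mathcal F_n\subset\mathcal N_{L_n}$. Let $q_n$ be the $(1-\alpha)$-quantile of $\sup_{f\in\mathcal F_n}\zeta_n^*(f)$ given the data, where $\alpha\in(0,1)$. After a common scale factor is cancelled, the test rejects $H_0:\mu=\mu_0$ when $W_1(\mu_n,\mu_0)\ge q_n$.

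**Theorem 4.** *Suppose $\mu_0$ satisfies Assumption 1, or $d=2$ and $\mu_0$ is uniform. If $L_n=o(\log^2n)$, the type I error tends to one, whatever the widths.*

This theorem concerns the exact statistic and a spectrally normalized bootstrap. The theorems of Imaizumi et al. are stated for a different class of networks. If the statistic is also computed over $\mathcal F_n$, Theorem 4 does not apply. Under $H_0$, that statistic is then a vanishing fraction of the Wasserstein distance.

## 5 Conclusion

For $d\ge3$, spectrally normalized ReLU networks recover the empirical Wasserstein distance exactly when their depth grows faster than $\log^2n$. Below that order, width is no substitute for depth.

Three matters remain open. For $d=2$ we prove only the obstruction at depth $o(\log^2n)$. For MaxMin networks with $1/\pi\le\tau<1/\log2$, we find the exponent but not the limit of the ratio. Finally, our constructions do not control the width.

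## Appendix A Supportive Results

We claim no novelty for the two lemmas that follow; see the work on expressive power in Section 2.2. Proofs are included for completeness.

**Lemma 4.** *If $L\ge4m$, then $D_L\ge e^{-6m^2/L}D_m^{\rm abs}$.*

*Proof.* Let $k\ge4$ be even. Store a bounded scalar $t$ in the plane as $t^+v+t^-w$, starting with $v=e_1$ and $w=-e_1$. Choose orthonormal coordinates in which $w$ has argument $-\pi/k$ and $v$ lies in the closed upper half-plane. The layer $(y_1,y_2)\mapsto(y_1,y_2^+)$ fixes $v$, multiplies $|w|$ by $\cos(\pi/k)$, and reduces the angle between them by $\pi/k$.

Alternate the roles of $v$ and $w$. After $k$ layers we obtain exactly $\lambda|t|$, where $\lambda=\cos(\pi/k)^{k/2}\ge e^{-3/k}$ by (2). Rescaling the biases gives $\lambda^m\mathcal N_m^{\rm abs}\subset\mathcal N_{km}$ on $\mathcal X$. The largest even $k\le L/m$ is at least $L/(2m)$. ∎

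**Lemma 5.** *For every compact $K\subset\mathbb R^q$ and $\delta>0$, there is $m$ such that each 1-Lipschitz $G:K\to\mathbb R$ is uniformly within $\delta$ of an absolute-value network of depth $m$.*

*Proof.* By the Arzelà–Ascoli theorem it suffices to approximate a single $G$. It is then enough to interpolate $\sqrt{1-t}\,G$ at distinct points $x_1,\dots,x_J$, for $t\in(0,1)$ and $J\ge2$.

Congruent tuples are related by contractions, so we identify a $J$-tuple with its array of squared distances. By the Gram matrix criterion, these arrays form a convex cone whose interior consists of the affinely independent tuples.

Suppose two arrays in the cone differ only in entry $(1,2)$. Realize them as $(p_1,p_2,\dots)$ and $(p_1',p_2,\dots)$ with $|p_1'-p_2|<|p_1-p_2|$. The bisector of $p_1,p_1'$ contains $p_3,\dots,p_J$ and has $p_2$ on the side of $p_1'$. Folding along it, as in Brehm (1981), maps the first tuple to the second in one layer.

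Consequently a network maps any interior array to any entrywise smaller interior array: follow a fine staircase along the segment between them.

Choose a unit vector $\theta$ with the $\theta\cdot x_j$ distinct, and put $\Psi(x)=J^{-1/2}(|\theta\cdot(x-x_j)|)_j$. The points $\Psi(x_j)$ are affinely independent. Map $(\sqrt{1-t}\,x_j,\sqrt t\,\Psi(x_j))_j$ to $(\sqrt{1-t}\,G(x_j),\sqrt t\,\Psi(x_j))_j$, and project. ∎

**Lemma 6.** *Allow the hidden layers to be real $L^2$ spaces, with $\sigma$ acting pointwise. On $\mathcal X$, every resulting scalar function is a uniform limit of ordinary networks of the same depth.*

*Proof.* The inputs to each activation form a compact set. They are therefore uniformly close to the span of finitely many indicators of disjoint sets. Insert the orthogonal projection onto this span. By positive homogeneity, $\sigma$ acts coordinatewise in the basis of normalized indicators. All maps are 1-Lipschitz, so the errors at most add. ∎

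Call a vector *sparse* if its entries are nonnegative and at most one is nonzero. The use of signs below is related to Vardi et al. (2022).

**Lemma 7.** *One hidden layer maps every sparse $a$ to $\sum_ja_j$ with the absolute value, and to $\frac12\sum_ja_j$ with ReLU. One absolute-value layer maps every pair of sparse vectors $(a,b)$ to the sparse vector $(\min(a_j,b_k))_{j,k}$.*

*Proof.* Take as hidden layer the finite-dimensional $L^2$ space of independent uniform signs $e_j,e_k'$. The map $(a,b)\mapsto e\cdot a+e'\cdot b$ is an isometry into it. For the first claim, output $\mathbb E\sigma(e\cdot a)$. For the second, output the coefficients on the orthonormal family $(e_je_k')$, using
$$|a_je_j+b_ke_k'|=\max(a_j,b_k)+\min(a_j,b_k)e_je_k'.\qquad∎$$

## Appendix B Proofs

### B.1 Proof of Theorem 1

We begin with $d=1$ and a continuous, compactly supported, piecewise linear $u$. For later use, we allow $s\in(1/2,3/2)\setminus\{1\}$, and we put $\varsigma=|\sin\pi s|$. For each component $I=(a,b)$ of $\{u\ne0\}$, define
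$$u_I=|u|1_I,\qquad\rho_I(x)=\frac{|(x-a)(x-b)|}{b-a}\quad(x\in\mathbb R).$$

**Step (i): A Hardy inequality.** We show that
$$\|u_I\|_s^2\ge\frac{\Gamma(s+1/2)^2}{\pi}\int_Iu_I^2\rho_I^{-2s}. \tag{3}$$
The half-line case is classical (Hardy et al., 1952). Passing to an interval by inversion follows Loss and Sloane (2010).

For $v\in C_c^\infty(0,\infty)$, let $g$ be its Riemann–Liouville derivative, so that $\hat g=(i\omega)^s\hat v$. Then $g$ is supported in $(0,\infty)$, $\|g\|_{L^2}=\|v\|_s$, and
$$v(x)=\frac{x^s}{\Gamma(s)}\int_0^1(1-t)^{s-1}g(tx)\,dt .$$
Thus $\psi(y)=e^{(1/2-s)y}v(e^y)$ is the convolution of $e^{y/2}g(e^y)$ with a kernel $k\ge0$, where $\hat k(\omega)=\Gamma(\frac12+i\omega)/\Gamma(s+\frac12+i\omega)$. Hence
$$\|v\|_s^2=\frac1{2\pi}\int\frac{|\hat\psi|^2}{|\hat k|^2}\ge\hat k(0)^{-2}\int_0^\infty v^2x^{-2s}dx .$$

Since $|\hat k|$ is even, the inversion $v^*(x)=x^{2s-1}v(1/x)$, which reflects $\psi$, preserves $\|v\|_s$. If $v$ is supported in $(0,b)$, apply the last inequality to $v^*$ on $(1/b,\infty)$ and change variables back. This gives (3) for smooth functions. Dilation, mollification and Fatou's lemma extend it to $u_I$.

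**Step (ii): Cross terms.** For functions in $H^s(\mathbb R)$ with disjoint compact supports, Theorem 2 of Musina and Nazarov (2017) states that
$$\langle v,w\rangle_s=-\frac{\Gamma(2s+1)\sin\pi s}{\pi}\iint\frac{v(x)w(y)}{|x-y|^{1+2s}}\,dx\,dy. \tag{4}$$
By translation and monotone convergence, (4) also holds for $u_I,u_J$ when $I,J$ are adjacent.

Fix $x\in I=(a,b)$. The substitution $t=\frac{(y-a)(b-x)}{(y-b)(x-a)}$ satisfies $t/(1+t)^2=\rho_I(x)\rho_I(y)/(x-y)^2$ and $|dt/t|=dy/\rho_I(y)$ outside $I$. Therefore
$$\int_{\mathbb R\setminus I}\frac{\rho_I(y)^{s-1/2}}{|x-y|^{1+2s}}dy=\frac{\Gamma(s+1/2)^2}{\Gamma(2s+1)}\,\rho_I(x)^{-s-1/2}.$$
On any other component $J$, we have $\rho_J\le\operatorname{dist}(\cdot,I)\le\rho_I$. Apply the Schur test to (4), with weight $\rho_J^{s-1/2}$ on each $J$, and then use (3). The gamma factors cancel. For any two families $\mathcal I,\mathcal J$ of components, we obtain
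$$\sum_{I\in\mathcal I,\,J\in\mathcal J,\,I\ne J}|\langle u_I,u_J\rangle_s|\le\varsigma\Big(\sum_{\mathcal I}\|u_I\|_s^2\Big)^{1/2}\Big(\sum_{\mathcal J}\|u_J\|_s^2\Big)^{1/2}. \tag{5}$$

**Step (iii): The inequalities.** Let $\mathcal I$ and $\mathcal J$ be the positive and negative components. If $s>1$, all cross terms in (4) are nonnegative. Thus $\sum_{\mathcal I}\|u_I\|_s^2\le\|u^+\|_s^2$, and likewise for $u^-$. By (5),
$$0\le\langle u^+,u^-\rangle_s\le\varsigma\|u^+\|_s\|u^-\|_s .$$
Expanding $\|u^+\pm u^-\|_s^2$ gives
$$\|u\|_s^2\ge(1-\varsigma^2)\|u^+\|_s^2,\qquad\big\||u|\big\|_s^2\le\frac{1+\varsigma}{1-\varsigma}\|u\|_s^2,$$
as claimed.

If $s<1$, then (5) with equal families gives $\|u^+\|_s^2\ge(1-\varsigma)\sum_{\mathcal I}\|u_I\|_s^2$, and likewise for $u^-$. Hence
$$-\frac{\varsigma}{1-\varsigma}\|u^+\|_s\|u^-\|_s\le\langle u^+,u^-\rangle_s\le0. \tag{6}$$

Piecewise linear functions are dense in $H^s(\mathbb R)$ for $s<3/2$, and the seminorm is lower semicontinuous in $L^2$. This proves the inequalities on $H^s(\mathbb R)$.

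If $u$ is constant outside a compact set, multiply it by $\chi(\cdot/R)$, where $\chi\ge0$ is a piecewise linear cutoff equal to one near zero. Since $\|\chi(\cdot/R)\|_s\to0$ as $R\to\infty$, the inequalities extend to such $u$. So does (6), for piecewise linear $u$.

The case $d>1$ follows from
$$\|u\|_s^2=c_{d,s}\int_{S^{d-1}}\int_{\theta^\perp}\|t\mapsto u(y+t\theta)\|_s^2\,dy\,d\theta .$$

**Step (iv): Optimality.** Take $v(x)=(x^+)^{\beta-1}e^{-x}$, so that $\hat v=\Gamma(\beta)(1+i\omega)^{-\beta}$, and put $w(x)=v(-x)$. As $\beta\downarrow s+1/2$, the normalized measure $|\omega|^{2s}|\hat v|^2d\omega$ escapes to infinity. Hence
$$\langle v,w\rangle_s/\|v\|_s^2\to\cos\pi(s+1/2)=\varsigma .$$
The functions $v-\varsigma w$ and $v-w$ attain the two constants in the limit. For $d>1$, multiply them by an increasingly wide nonnegative bump in the other variables. ∎

### B.2 Proof of Lemma 1

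Fix $T\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ equal to the identity on $[-1,2]^d$. For a network $f$, set
$$\Phi_0=T,\qquad\Phi_j=\sigma\circ A_j\circ\Phi_{j-1},\qquad F=f\circ T.$$
Applying Theorem 1 to each coordinate shows that $\|\Phi_j\|_s$ and $\|F\|_s$ are at most $C\kappa_\varepsilon^L$, where $s=1+\varepsilon$.

Let $\phi$ be a smooth even probability density supported in the unit ball, and let $\phi_r=r^{-d}\phi(\cdot/r)$. Both choices of $\zeta$ have total mass zero and satisfy $\mathbb E|\hat\zeta(\omega)|^2\le C\min(1,|\omega|^2)/n$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sup_f|\zeta(F*\phi_r)|\le\frac{C\kappa_\varepsilon^L}{\sqrt n}\Big(\int\frac{\min(1,|\omega|^2)}{|\omega|^{2s}}|\hat\phi(r\omega)|^2d\omega\Big)^{1/2}. \tag{7}$$
For $d\ge3$, the integral is at most $Cr^{2s-d}/(d-2s)$. For $d=2$, it is at most $C/\varepsilon$.

**Part (a).** We have $|F-F*\phi_r|\le Cr$, and $\zeta$ has expected total variation at most two. For $d=2$, let $r\to0$, take $\varepsilon=1/(4\sqrt L)$, and use (2).

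For $d\ge3$, $\varepsilon\le1/4$ and $r=th$ with $t\le1$, the total bound is $Cht(1+\kappa_\varepsilon^Lh^\varepsilon t^{-d/2})$. Take $\varepsilon=\ell/(12L+4\ell)$. Then (2) gives $\kappa_\varepsilon^Lh^\varepsilon\le e^{-\varepsilon\ell/2}$, and we choose $t=e^{-\varepsilon\ell/d}$.

**Part (b).** With $r=h$, the right side of (7) is at most $C_\varepsilon\kappa_\varepsilon^Lh^s$. It remains to control $\Delta F$, where $\Delta u=u-u*\phi_h$. Let $\Omega_ru(x)$ be the root mean square distance of $u$ from the affine functions on the ball $B(x,r)$. For scalar $u$, we claim that
$$|\Delta\sigma(u)|\le|\Delta u|+C\big(\Omega_{2h}u+\Omega_{2h}\sigma(u)\big). \tag{8}$$

Let $A$ be the affine function attaining $\Omega_{2h}u(x)$. Since $A*\phi_h=A$, we have $|u-A|\le|\Delta u|+C\Omega_{2h}u$ at $x$. The same bound, with a larger $C$, holds for $|\Delta\sigma(u)-\Delta\sigma(A)|$.

If $A$ does not change sign in $B(x,h)$, then $\Delta\sigma(A)(x)=0$. Otherwise, scaling and compactness give
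$$|\Delta\sigma(A)(x)|\le h|\nabla A|\le C\Omega_{2h}\sigma(A)(x).$$
Finally, $\Omega_{2h}\sigma(A)\le\Omega_{2h}\sigma(u)+\Omega_{2h}u$ at $x$. This proves (8).

By Minkowski's inequality, (8) holds for vector-valued $u$. Contractions increase neither $|\Delta u|$ nor $\Omega_ru$, and $\Delta\Phi_0=0$ on $\mathcal X$. Therefore, on $\mathcal X$,
$$|\Delta F|\le C\sum_{j=0}^L\Omega_{2h}\Phi_j\le C\sum_{j=0}^L\phi_h*\Omega_{3h}\Phi_j .$$

We also have $\|\Omega_{3h}\Phi\|_{L^2}\le Ch^s\|\Phi\|_s$. To see this, compare $\Phi$ with the first-order Taylor polynomial of $\Phi*\phi_h$, and apply Plancherel's theorem with
$$|e^{i\omega\cdot z}-(1+i\omega\cdot z)\hat\phi(h\omega)|\le C\min(1,h^2|\omega|^2)\qquad(|z|\le3h).$$
Since $\mathbb E\|(\mu_n+\mu)*\phi_h\|_{L^2}^2\le C(M+1/(nh^d))\le C$, we obtain $\mathbb E\sup_f(\mu_n+\mu)(|\Delta F|)\le CL\kappa_\varepsilon^Lh^s$. ∎

### B.3 Proof of Lemma 2

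Let $\mathcal Q_j$ be the dyadic cubes of side $2^{-j}$, and let $P_j$ denote averaging over them. Choose $m$ with $2^{-m}\le h<2^{1-m}$. Fix large integers $a,b$, and put $J=2^{bd}$ and $k_0=m-a-2bJ$. The constants $C$ below do not depend on $a,b$.

**Step (i): Poissonization.** Let $\Pi$ be a Poisson process of intensity $n\nu$, where $\nu$ has density at most $M$. Put $\zeta=\Pi/n-\nu$. For $Q\in\mathcal Q_k$ with $k\le m$, let $S_Q$ be the supremum of $|\zeta(u1_Q)|$ over 1-Lipschitz $u$ with $|u|\le\sqrt d\,2^{-k}$.

Expand $u=P_ku+\sum_{j=k+1}^m(P_j-P_{j-1})u+(u-P_mu)$. In $L^2(\Pr)$, level $j$ contributes at most
$$C2^{-j}\sum_{Q'\in\mathcal Q_j,\,Q'\subset Q}\sqrt{\nu(Q')/n}\le Ch\,2^{-(m-j)/2}\sqrt{|Q|\nu(Q)}, \tag{9}$$
because $d\ge3$. The remainder contributes at most $Ch|\zeta|(Q)$. Hence
$$\|S_Q\|_{L^2(\Pr)}\le Ch\sqrt{|Q|\nu(Q)}. \tag{10}$$

From now on, let $\nu$ have density $P_{k_0}p$, which tends to $p$ in $L^1$. The sample can be coupled with a Poisson process of intensity $np$ so that they differ by $O(\sqrt n)$ points on average. Apply (10) on $\mathcal X$ to the densities $(p-P_{k_0}p)^\pm$. This gives a coupling with
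$$\mathbb E\sup_f|(\mu_n-\mu-\zeta)(f)|=o(h),$$
where the supremum is over 1-Lipschitz $f$ with $|f|\le\sqrt d$.

Let $f$ be a measurable function of $\Pi$ that nearly maximizes $\zeta(f)$ among 1-Lipschitz functions with $f(0)=0$. It suffices to construct a random 1-Lipschitz $g$ with $|g|\le2^{-k_0}$ such that $\mathbb E\zeta(f-g)\le\eta h/2$.

**Step (ii): Removing the local slope.** Put $G_j=P_j\nabla f$. The numbers $\mathbb E\int|G_j|^2$ increase with $j$ and lie in $[0,1]$. So there is $k\in[k_0+b,m-a-b]$ with
$$\mathbb E\int|G_{k+b}-G_{k-b}|^2\le1/J .$$
On $Q\in\mathcal Q_k$, define the 1-Lipschitz function $f_Q=\mathbb E[f-P_kf\mid\Pi|_Q]$, which has mean zero over $Q$. By (9),
$$\Big|\mathbb E\zeta(f)-\sum_Q\mathbb E\zeta(f_Q1_Q)\Big|=|\mathbb E\zeta(P_kf)|\le Ch2^{-a/2}.$$

Let $v_Q$ be the value of $\mathbb EG_{k-b}$ on $Q$. Each cube of $\mathcal Q_{k-b}$ contains $J$ cubes $Q$, on which the restrictions of $\Pi$ are independent. By Bessel's inequality, the variances of the $J$ corresponding conditional expectations of $G_{k-b}$ sum to at most one. Thus
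$$\sum_Q\mathbb E\int_Q|P_{k+b}\nabla f_Q-v_Q|^2\le4/J .$$

The reflection $\mathsf r$ through the centre of $Q$ preserves $\nu|_Q$ and the law of $\Pi|_Q$. Replace $f_Q(\Pi,x)$ by $\frac12[f_Q(\Pi,x)+f_Q(\mathsf r\Pi,\mathsf rx)]$. This preserves $\mathbb E\zeta(f_Q1_Q)$, the zero mean and the Lipschitz bound. It also cancels $v_Q$, so the last display now holds with $v_Q=0$.

**Step (iii): Gluing.** Call $Q$ good if $|P_{k+b}\nabla f_Q|^2$ has mean at most $1/b$ over $Q$. The other cubes have expected total volume at most $4b/J$.

On a good cube, $|f_Q|\le\eta_b2^{-k}$ for a deterministic sequence $\eta_b\to0$. Indeed, rescale to the unit cube. Every uniform limit of such functions as $b\to\infty$ has mean zero, and its gradient has mean zero on every dyadic cube. The limit therefore vanishes, and the Arzelà–Ascoli theorem gives the claim.

On each $Q$, let $g$ be $f_Q$ clipped to $\pm\operatorname{dist}(\cdot,\partial Q)$. Then $g$ is 1-Lipschitz on $\mathcal X$, and $|g|\le2^{-k_0}$.

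The difference $e=f_Q-g$ is 2-Lipschitz on each $Q$ and is bounded by $C2^{-k}$. It vanishes outside a union $U$ of cubes of $\mathcal Q_{k+b}$, where
$$\mathbb E|U|\le\eta_b':=4b/J+C(\eta_b+2^{-b}).$$
By (9), $\mathbb E|\zeta(P_{k+b}e)|\le Ch2^{b-a/2}$. By (10) and the Cauchy–Schwarz inequality,
$$\mathbb E|\zeta(e-P_{k+b}e)|\le2\sum_{Q'\in\mathcal Q_{k+b}}\mathbb E[1_{Q'\subset U}S_{Q'}]\le Ch\sqrt{\eta_b'} .$$
Choose $b$ large and then $a$ large. Adding a constant to $g$ does not change $(\mu_n-\mu)(g)$, so $K=2^{1+a+2bJ}$ works. ∎

### B.4 Proof of Lemma 3

We may assume $\delta<1$. After rescaling, $f$ maps $[0,N]^d$ to $[0,1]$, where $N=1/r$. Extend it to $\mathbb R^d$ with the same range and Lipschitz bound. Fix an integer $q\ge1/\delta$, and put
$$\vartheta=\tfrac12(4q)^{-d/2},\qquad R=2\sqrt q/\vartheta,\qquad Q_z=Rz+(-R,R)^d\quad(z\in\mathbb Z^d).$$
We encode $x$ by its local position and by a label describing $f$ near $x$.

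**Position.** Let $S(t)=\operatorname{dist}(t,4qR\mathbb Z)$ and
$$y(x)=q^{-1/2}\big(S(x_i+2Rj)\big)_{1\le i\le d,\ 0\le j<q}.$$
Successive folds, as in Telgarsky (2016), compute $y$ on $[0,N]^d$ at depth $\log_2N+O(1)$. In an open interval of length $2R$, at most one of the $q$ shifts of $S$ has a kink. Hence
$$|y(x)-y(x')|\ge\sqrt{1-1/q}\,|x-x'|\qquad(x,x'\in Q_z). \tag{11}$$

**Label.** Fix a finite $\delta$-net of the 1-Lipschitz functions $[-R,R]^d\to[0,1]$. The label of $z$ consists of its residue modulo $4q$ and a net element nearest to $f(Rz+\cdot)$. Define
$$t_z(x)=\min_i(R-|x_i-Rz_i|)^+,\qquad w_a=\sum_{z\text{ with label }a}t_z,\qquad w=(w_a)_a .$$
We claim that $\vartheta w$ is an absolute-value network of depth $\log_2N+d+O(1)$ on $[0,N]^d$.

The map $t\mapsto(\min(t,b),\max(t,b))$ uses one layer. Repeated bisection therefore produces, at depth $\log_2N+O(1)$, the vector of values of $x_i$ clipped to each interval $[jR,(j+1)R]$ in the relevant range. Consecutive differences form a linear map of norm at most two. Up to constants, they give the tents $(R-|x_i-jR|)^+$.

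Within one residue class of $j$, these tents form a sparse vector. By Lemma 7, $d-1$ further layers produce $(t_z/2)_z$ for one residue class of $z$. One more layer sums these entries by label. Running the $(4q)^d$ residue classes in parallel proves the claim.

**Decoding.** The network $\Psi=(\sqrt{1-1/q}\,y,\ q^{-1/2}\vartheta w)$ takes values in a finite-dimensional compact set depending only on $\delta,d$. We claim that
$$(1-\delta)|f(x)-f(x')|\le|\Psi(x)-\Psi(x')|+2\delta. \tag{12}$$
This is clear if $|\Psi(x)-\Psi(x')|\ge1$. Otherwise choose $z$ with $t_z(x)\ge R/2$, and let $a$ be its label. The coordinate $a$ of $\Psi(x)$ is at least one, so $w_a(x')>0$. Thus $x'\in Q_{z'}$ for some $z'$ with the same label.

The point $x''=x'+R(z-z')$ lies in $Q_z$. It satisfies $y(x'')=y(x')$ and $|f(x'')-f(x')|\le2\delta$. Applying (11) to $x,x''$ proves (12).

The function $G(e)=\inf_{x'\in[0,N]^d}\{(1-\delta)f(x')+|e-\Psi(x')|\}$ is 1-Lipschitz, and (12) gives $|G\circ\Psi-f|\le3\delta$. By Lemma 5, $G$ is approximated within $\delta$ at a depth depending only on $\delta,d$. Replacing $\delta$ by $\delta/4$ completes the proof. ∎

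### B.5 Proof of Theorem 2

**Step (i): Part (b) and sufficiency in (a).** Given $\eta$, take $K$ from Lemma 2. Lemma 3 with $r=Kh$ and $\delta=\eta/K$ gives $D_m^{\rm abs}\ge B_{Kh}-2\eta h$ whenever $m\ge\log_2(1/h)+C_\eta$. By (1),
$$D_{m_n}^{\rm abs}/W_1\to1\text{ in probability}\quad\text{if }m_n-\log_2(1/h)\to\infty. \tag{13}$$
Take $m_n=\lceil2\log_2(1/h)\rceil$. For $L_n\ge4m_n$, Lemma 4 gives
$$D_{L_n}/W_1\ge e^{-C\ell^2/L_n}(1-o_P(1)).$$
This proves sufficiency in (a) and, along subsequences, necessity in (b). Sufficiency in (b) follows from Lemma 1(a) and (1).

**Step (ii): What a nearly optimal network discards.** For necessity in (a), suppose that $L_n\le B\ell^2$ and $D_{L_n}/W_1\to1$ in probability along a subsequence. We can then fix samples and networks $f\in\mathcal N_{L_n}$ with
$$W_1\le Ch,\qquad(\mu_n-\mu)(f)=W_1-o(h).$$

Write $L=L_n$, $\Phi_0(x)=x$, $u_j=A_j\Phi_{j-1}$ and $\Phi_j=u_j^+$. Let $M_j$ be the linear part of $A_j$, and put $E_j=(I-M_j^\top M_j)^{1/2}$. Collect all discarded coordinates in
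$$V=(E_1\Phi_0,\,u_1^-,\,\dots,\,E_L\Phi_{L-1},\,u_L^-,\,E_{L+1}\Phi_L).$$
The map $(f,V)$ is 1-Lipschitz. For an optimal coupling $X\sim\mu$, $Y\sim\mu_n$, it follows that
$$|V(X)-V(Y)|^2\le2|X-Y|\big(|X-Y|-f(Y)+f(X)\big).$$
By the Cauchy–Schwarz inequality, $\mathbb E|V(X)-V(Y)|=o(h)$.

Choose $\delta_n\to0$ slowly, and then $K_n\to\infty$ with $K_n^d\delta_n\to0$. Let $Z$ be the set of $x$ for which no sample point $y$ satisfies both $|x-y|\le K_nh$ and $|V(x)-V(y)|\le\delta_nh$. Markov's inequality gives $\mu(Z)\to0$.

Fix $\eta>0$. By the Lebesgue density theorem, there is a cube $Q\subset\mathcal X$, of side $a$, with $|Q\cap\{p=0\}|\le\eta|Q|$. Then $|Q\cap Z|\le(\eta+o(1))|Q|$.

On a segment $[x,x+he_i]\subset Q$, project $V$ onto the direction of its total increment. The image of the part outside $Z$ is covered by $N(x)$ intervals of length $2\delta_nh$, where $N(x)$ counts the sample points within $(K_n+1)h$ of $x$. The image of the part inside $Z$ has measure at most the length of that part. Since $\int N\le CK_n^d$, we obtain
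$$\int_{[x,x+he_i]\subset Q}|V(x+he_i)-V(x)|\,dx\le(\eta+o(1))h|Q|. \tag{14}$$

**Step (iii): An energy balance.** Fix $b>0$, and put $\varepsilon=b/\ell$ and $s=1-\varepsilon$. Choose $i$ uniformly in $\{1,\dots,d\}$ and $x$ uniformly on the lower $i$-th face of $Q$. Consider the path $\gamma(t)=x+(a-|t|)^+e_i$.

Apply (6) to every neuron along $\gamma$. Its upper bound gives $\|\Phi_j\circ\gamma\|_s\le\|\gamma\|_s$. Summing its lower bound over the layers gives
$$\|\gamma\|_s^2\le\|f\circ\gamma\|_s^2+\|V\circ\gamma\|_s^2+C\varepsilon\sqrt L\,\|\gamma\|_s\|V\circ\gamma\|_s, \tag{15}$$
with $C$ absolute. Here we used $\sum_j\|u_j^-\circ\gamma\|_s\le\sqrt L\,\|V\circ\gamma\|_s$.

We have $\|\gamma\|_s^2\to2a$. For $g=f\circ\gamma$ or $g=V\circ\gamma$, the bound $|\omega\hat g|\le2a$ holds. Hence removing the weight $|\omega|^{-2\varepsilon}$ on $|\omega|\le1$ changes $\|g\|_s^2$ by $o(1)$. Averaging over the path and using $|\nabla f|\le1$ gives
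$$\mathbb E\|f\circ\gamma\|_s^2\le2a/d+o(1).$$

For $g=V\circ\gamma$, split the frequencies at $1/h$:
$$\|g\|_s^2\le Ch^{-2}\|g(\cdot+h)-g\|_{L^2}^2+2ah^{2\varepsilon}+o(1).$$
Since $|g(\cdot+h)-g|\le h$, (14) gives $\mathbb E\|V\circ\gamma\|_s^2\le2a\vartheta^2+o(1)$, where $\vartheta^2=C\eta+e^{-2b}$.

Average (15), divide by $2a$, and let $n\to\infty$. We obtain
$$1\le1/d+\vartheta^2+Cb\sqrt B\,\vartheta .$$
This is false for $\eta=e^{-2b}$ and large $b$. ∎

### B.6 Proof of Theorem 3

In this proof, $\Lambda(\tau)=\sup_\varepsilon\{\varepsilon-\tau\log\kappa_\varepsilon\}$ for either activation. The maximizer solves $\pi\tau\tan\pi\varepsilon=1$ for ReLU, and $\cos\pi\varepsilon=\min(\pi\tau,1)$ for the absolute value. This gives the stated formulas.

The upper bound follows from Lemma 1(b) and Markov's inequality. We prove a matching lower bound for every sample.

**Step (i): A profile that reproduces itself.** Fix $\gamma>1/\tau$ and $\lambda>\gamma\Lambda(1/\gamma)$. We construct a real function $u$ with $|\hat u|\asymp(1+\omega^2)^{-1}$ such that
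$$|\widehat{\sigma(u_j)}|\ge|\hat u_{j+1}|,\qquad\text{where }u_j(t)=e^{-j\lambda-j\gamma/2}u(e^{j\gamma}t). \tag{16}$$
By scaling, it suffices to treat $j=0$.

Write $\sigma(t)=t^++\iota t^-$ with $\iota\in\{0,1\}$. For $\beta\in[0,2]$ and $\rho\in(0,1)$, consider the inequality
$$G(\beta,\rho):=\frac{|1+\iota\rho e^{i\pi\beta}|}{|1-\rho e^{i\pi\beta}|}>e^{(\beta-3/2)\gamma-\lambda}. \tag{17}$$
It has a solution $\rho$ for every $\beta$:

- If $\beta\le3/2$, any small $\rho$ works, since $\lambda>0$.
- If $\beta=3/2+\varepsilon<2$, then $\sup_\rho G=\kappa_\varepsilon>e^{\varepsilon\gamma-\lambda}$.
- If $\beta=2$, then $\sup_\rho G=\infty$.

For each $\beta$ the solutions form an interval, because $G^{-2}$ is convex in $\rho$ when $\iota=0$ and $G$ is monotone in $\rho$ when $\iota=1$. A partition of unity gives a smooth solution $\rho(\beta)$ that is constant near both endpoints.

Put $r=\log\rho$. For large $J$, define
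$$\hat v(\omega)=\exp\Big(-\int_0^2\log(1+i\omega e^{-Jz})\,dz\Big),$$
$$\hat w(\omega)=\rho(0)\exp\Big(-\int_0^2\log(1+i\omega e^{-Jz})\big(1-r''(z)/J\big)dz\Big).$$
Both weights in $z$ are nonnegative and have integral two. So $v$ and $w/\rho(0)$ are limits of convolutions of gamma laws, and $|\hat v|,|\hat w|\asymp(1+\omega^2)^{-1}$. In particular, $v,w$ are continuous, nonnegative, and zero on $(-\infty,0]$.

Set $u(t)=v(t)-w(-t)$. Then
$$\hat u=\hat v-\overline{\hat w},\qquad\widehat{\sigma(u)}=\hat v+\iota\overline{\hat w}.$$

By symmetry we may take $\omega=e^{Jy}>0$. Put $\beta=\min(2,y^+)$. We have
$$\log(1+ie^{J(y-z)})=\big(J(y-z)+i\pi/2\big)1_{z<y}+O(e^{-J|y-z|}).$$
Integrate this, using $r(0)+\int_0^2(y-z)^+r''(z)\,dz=r(\beta)$. Uniformly in $\omega$,
$$\arg\hat v=-\frac{\pi\beta}2+O(1/J),\qquad\log\frac{\hat w}{\hat v}=r(\beta)+O(1/J),\qquad\log\frac{|\hat v(e^{-\gamma}\omega)|}{|\hat v(\omega)|}=\gamma\beta+O(1/J).$$
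Thus $\overline{\hat w}/\hat v=\rho(\beta)e^{i\pi\beta}+O(1/J)$. Since $\max\rho<1$, it follows that $|\hat u|\asymp|\hat v|$.

Replacing $\omega$ by $e^{-\gamma}\omega$ changes $\beta$ by at most $\gamma/J$. As $\hat u_1(\omega)=e^{-\lambda-3\gamma/2}\hat u(e^{-\gamma}\omega)$, we obtain
$$\frac{|\widehat{\sigma(u)}(\omega)|}{|\hat u_1(\omega)|}=e^{\lambda-(\beta-3/2)\gamma}\,G(\beta,\rho(\beta))\,(1+O(1/J)).$$
By (17) and compactness, a fixed large $J$ gives (16).

**Step (ii): The network.** Let $\mathcal H=L^2(S^{d-1}\times\mathbb R)$. For a profile $g$, define $H_g:\mathcal X\to\mathcal H$ by $H_g(x)(\theta,b)=g(\theta\cdot x-b)$. Then $\sigma(H_g)=H_{\sigma(g)}$. If $|\hat g_1|\le|\hat g_2|$, a Fourier multiplier in $b$ is a contraction taking $H_{g_2}$ to $H_{g_1}$.

One hidden layer computes $cH_u$. To see this, let $\chi$ be a smooth cutoff equal to one on $[-\sqrt d,\sqrt d]$ and supported in a bounded interval $I$. The operator
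$$Ka=\frac{(\chi\cdot(u*a))''}{1+\iota}$$
is bounded from $L^2(\mathbb R)$ to $L^2(I)$. For $|t|\le\sqrt d$, we have $(u*a)(t)=\int_I\sigma(t-b)Ka(b)\,db$. Hence $u(t-\cdot)=K^*\sigma(t-\cdot)$, and we take $t=\theta\cdot x$.

By (16), $m+1$ hidden layers compute $H_g$ with $g=cu_m$, where $c$ does not depend on $m$. Take $m=\lceil\ell/\gamma\rceil$. Then $m+2\le L_n$ for large $n$, and
$$|\hat g(\omega)|\ge c\,h^{\lambda/\gamma+3/2}(1+h^2\omega^2)^{-1}. \tag{18}$$

**Step (iii): Bumps that avoid the sample.** Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\int\psi\ge1/2$. Place a rescaled copy $\psi_z$ in each cell of a grid of side $(4Mn)^{-1/d}$. By averaging, some translate of the grid satisfies $\mu(\sum_z\psi_z)\ge1/2$.

The occupied cells have total mass at most $1/4$. If $S$ indexes the empty cells meeting $\mathcal X$, then
$$(\mu-\mu_n)\Big(\sum_{z\in S}\psi_z\Big)\ge1/4 .$$

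We extract these bumps from $H_g$ by Fourier inversion in polar coordinates; compare Ongie et al. (2020). For $\varphi=\sum_{z\in S}a_z\psi_z$, we have $\varphi(x)=\langle\alpha_\varphi,H_g(x)\rangle$, where
$$\hat\alpha_\varphi(\theta,\omega)=c_d|\omega|^{d-1}\hat\varphi(\omega\theta)/\hat g(\omega).$$
By (18) and the disjointness of the supports,
$$\|\alpha_\varphi\|_{\mathcal H}^2\le Ch^{-2\lambda/\gamma-2-d}\int_{\mathbb R^d}|\hat\varphi|^2(1+h^2|\omega|^2)^{d+1}d\omega\le Ch^{-2\lambda/\gamma-2}\sum_za_z^2 .$$
A contraction therefore maps $H_g(x)$ to the sparse vector $ch^{1+\lambda/\gamma}(\psi_z(x))_{z\in S}$. Lemma 7 sums its entries in one more layer.

The network classes are symmetric, so Lemma 6 shows that the network distance at depth $L_n$ is at least $ch^{1+\lambda/\gamma}$. Finally, $\lambda/\gamma$ can be chosen arbitrarily close to $\Lambda(\tau)$. ∎

### B.7 Proofs of Corollary 1 and Theorem 4

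The first claim of Corollary 1 follows from Theorem 3, monotonicity in the depth, and (1). The second claim is (13).

For Theorem 4, Markov's inequality gives
$$q_n\le\alpha^{-1}\mathbb E\Big[\sup_{f\in\mathcal N_{L_n}}\zeta_n^*(f)\ \Big|\ X_1,\dots,X_n\Big].$$
By Lemma 1(a), the right side is $o_P(h)$ for $d\ge3$ and $o_P(\sqrt{\log n/n})$ for $d=2$. In the first case, (1) completes the proof.

In the second case, Ajtai et al. (1984) show that two independent uniform samples on the square are at distance at least $c\sqrt{\log n/n}$ with probability tending to one. By independence and the triangle inequality, the same holds for $W_1(\mu_n,\mu_0)$ with $c/2$ in place of $c$. ∎
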